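\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Undecidability and non-computable solutions of the matching conditions of the energy shaping method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the matching conditions of the energy shaping method can be solved explicitly. We work locally, with simple Hamiltonian functions, and call a solution \emph{positive} if its potential term has a nondegenerate minimum at the equilibrium. First, for $m$ actuators and any degree of underactuation at least $6m+3$, we prove that there is a polynomial kinetic energy whose kinetic equation has a very restricted set of solutions. Then we show that every linear system of partial differential equations can be built, through the potential energy alone, into the matching conditions of a linearly controllable system of this kind, with $m$ depending on the size of the linear system. As a consequence, some polynomial systems have analytic positive solutions, but none with a computable Taylor series and none given by quadratures. Moreover, for polynomial systems with rational coefficients and constant actuation directions, the existence of an analytic positive solution is a $\Sigma^0_2$-complete problem. Two examples separate formal, smooth and analytic solvability.
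\end{abstract}

\section{Introduction}

The \emph{energy shaping} method stabilizes an equilibrium of an underactuated mechanical system by a feedback for which the closed loop has a Lyapunov function of mechanical type. We use its Hamiltonian form, with gyroscopic forces allowed \cite{chang,lyap}. A system on a manifold $Q$ of dimension $n$ is a triple $(\mathfrak H,h,W)$, formed by a kinetic energy $\mathfrak H$, a potential energy $h$ and a subbundle $W\subseteq T^*Q$ of rank $m$ spanned by the actuation directions. The number $n-m$ is the \emph{degree of underactuation}.

The method asks for a \emph{simple} function $\hat H=\hat{\mathfrak H}+\hat h$, i.e.\ the sum of a positive-definite quadratic form in the momenta and a function on $Q$, such that
\begin{equation}\label{mc}
\{\hat H,H\}=0\quad\text{on }\hat W .
\end{equation}
Here $H=\mathfrak H+h$, and $\hat W$ is the orthogonal complement of $W$ with respect to $\hat{\mathfrak H}$. These are the \emph{matching conditions}. Their cubic and linear parts in the momenta are the \emph{kinetic} and the \emph{potential} equation. We call a solution \emph{positive} if the equilibrium is a critical point of $\hat h$ with positive-definite Hessian. We call it \emph{integrable} if the distribution $\hat W^\sharp\subseteq TQ$, obtained from $\hat W$ by raising indices with $\mathfrak H$, is integrable.

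For linear systems, and for one degree of underactuation, the existence of a positive solution can be decided by a simple test \cite{chang}. For two degrees of underactuation and $n\geq4$, verifiable sufficient conditions were found in Ref.~\cite{ncl}. For an arbitrary degree, compatibility conditions were studied in Ref.~\cite{ak}, and formal integrability theory was applied in the analytic category in Refs.~\cite{glm,lewis}.

Our starting point is the work of Grillo, Salomone and Zuccalli \cite{gsz}. They assume that a solution of the kinetic equation with integrable $\hat W^\sharp$ is given. In the $C^\infty$ category, they show that a differential identity decides whether the potential equation is solvable, that one matrix decides whether a positive solution exists, and that this solution is obtained by quadratures. When $n-m=1$ they also integrate the kinetic equation.

One would like to have such results for the full matching conditions and any degree of underactuation. Our goal is to show that this is impossible, even for linearly controllable systems with constant actuation directions. The main result (Theorem~\ref{univ}) assigns to each linear system of PDEs $Lu=f$ a mechanical system that has a positive solution if and only if $Lu=f$ is locally solvable. In that case it also has an integrable positive solution. The construction has three consequences.
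\begin{itemize}
\item \emph{There is no general formula.} A polynomial system may have analytic positive solutions, none of them computable or given by quadratures (Theorem~\ref{nonc}).
\item \emph{There is no general test.} For polynomial systems with rational coefficients, the existence of a smooth or of an analytic positive solution is undecidable. The analytic problem is $\Sigma^0_2$-complete, so it is strictly harder than the halting problem (Theorem~\ref{sigma}).
\item \emph{The category matters.} The existence of formal, of smooth and of analytic positive solutions are three different properties (Theorem~\ref{sep}).
\end{itemize}
The non-existence statements cover all solutions of the kinetic equation, integrable or not. Our smallest example has $15$ degrees of underactuation, and those of Theorems~\ref{nonc} and~\ref{sigma} are much larger. We make no claim about smaller systems, or about functions $\hat h$ with a degenerate minimum.

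For general systems of PDEs, undecidability and non-computability of power series solutions go back to Denef and Lipshitz \cite{dl}; see also \cite{par} for other classes of solutions. The linear systems used in \S\ref{s41} and \S\ref{s42} are variants of theirs. Our contribution is the embedding into the matching conditions, for which we know of no earlier result of this kind. Lyapunov stability of polynomial vector fields was recently shown to be undecidable \cite{korda}. That is a different phenomenon, since every system constructed here is stabilized by a linear feedback.

The plan is the following. In Section~\ref{s2} we construct the kinetic energy and determine all the solutions of its kinetic equation. In Section~\ref{s3} we choose the potential energy and prove the main result. Section~\ref{s4} contains the consequences and two examples.

\bigskip

\textbf{Basic notation and definitions.} All objects are smooth germs at the origin of $\R^n$, which is the equilibrium, unless otherwise stated. Repeated indices are summed, $0\in\mathbb N$, and $\{f,g\}=\partial_qf\cdot\partial_pg-\partial_qg\cdot\partial_pf$. Functions on a cotangent bundle are called linear or quadratic if they are so in the momenta. A system is \emph{rational} if $\mathfrak H$ and $h$ are polynomials with rational coefficients and $W$ is spanned by the differentials of the last $m$ coordinates.

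To give a meaning to the word \emph{explicit}, consider formal power series at the origin, in any finite number of variables. A \emph{closed class} is a family of such series that contains the polynomials with rational coefficients and is stable under the following operations:
\begin{itemize}
\item sums, products, reciprocals of units and partial derivatives;
\item substitution of series without constant term, and inversion of changes of coordinates;
\item passage from a vector field $X$ to its flow $(t,x)\mapsto\exp(tX)(x)$.
\end{itemize}
A series is \emph{given by quadratures} if it belongs to the smallest closed class containing all real constants. This class allows elementary and implicit functions, integrals $\int_0^x$ depending on parameters, and even solutions of nonlinear ODEs. In particular, it allows all the operations used in Ref.~\cite{gsz}.

A series is \emph{computable} if an algorithm approximates any given coefficient to any given precision. It is \emph{symbolic} if there are finitely many real constants, computable or not, and an algorithm that writes any given coefficient as a polynomial in those constants with rational coefficients. Both families are closed classes. Indeed, for each operation above, every coefficient of the result is an effectively given rational polynomial in the coefficients of the arguments and in the reciprocal of at most one number (a constant term or a Jacobian determinant). It follows that every series given by quadratures is symbolic.

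\section{Solving the kinetic equation of a rigid system}\label{s2}

We need a kinetic energy whose kinetic equation has few solutions, whatever the complement $\hat W$ is. We shall obtain it by a count of jets.

\subsection{A rigid quadratic form}

We use standard facts about semialgebraic sets \cite{bpr}. Projections and closures of such sets are semialgebraic and have no larger dimension. The dimension of the source of a semialgebraic map is at most that of the target plus the largest dimension of a fiber. Finally, by Tarski's theorem, first-order statements about real polynomial inequalities with rational coefficients are decidable.

Let $\Phi(\mathbf w,\partial\mathbf w)=0$ be a first-order system for a map $\mathbf w:\R^N\to\R^P$, where $N\geq2$ and $\Phi$ is polynomial and does not involve the independent variable $z$. Its \emph{symbol} at a $1$-jet is $\sigma(\xi)=\xi_i\sigma^i$, where $\sigma^i=\partial\Phi/\partial(\partial_i\mathbf w)$.

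\begin{lemma}\label{count}
Fix $K\in\mathbb N$. There are semialgebraic sets $S_l$ of polynomial maps of degree at most $l$, with
\[
\dim S_l\leq K\,\frac{l^N}{N!}+O(l^{N-1}),
\]
such that $S_l$ contains the Taylor polynomial of order $l$ of every smooth solution, at every point where $\dim\ker\sigma(\xi)\leq K$ for some $\xi\neq0$.
\end{lemma}

\begin{proof}
Let $S_l$ consist of the polynomial maps of degree at most $l$ that satisfy $\Phi(\mathbf w,\partial\mathbf w)=O(|z|^l)$ and the condition on the kernel at $z=0$. For $l\geq2$, truncation maps $S_l$ to $S_{l-1}$. Two elements of a fiber have the same symbol at $0$, and their difference is a homogeneous polynomial $\delta$ of degree $l$ with $\sigma^i\partial_i\delta=0$.

To bound the dimension of the space of such $\delta$, change coordinates linearly so that $\dim\ker\sigma^1\leq K$. Write $\delta=\sum_j(z^1)^j\delta_j(z^2,\dots,z^N)$. Then
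\[
(j+1)\,\sigma^1\delta_{j+1}=-\sum_{i\geq2}\sigma^i\partial_i\delta_j ,
\]
so $\delta_j$ determines $\delta_{j+1}$ up to a polynomial with values in $\ker\sigma^1$. Hence every fiber has dimension at most
\[
P\binom{l+N-2}{N-2}+K\binom{l+N-2}{N-1}.
\]
Summing over $l$ gives the estimate.
\end{proof}

\begin{lemma}\label{rigid}
Let $m\geq1$ and $N\geq6m+2$. There is a quadratic function $\mathfrak G(z,\zeta)$ on $T^*\R^N$, polynomial with rational coefficients and with $\mathfrak G(0,\zeta)=\frac12|\zeta|^2$, and there is a neighborhood $Z$ of $0$ on which $\mathfrak G$ is positive-definite, such that the following holds. For every open set $U\subseteq Z$ and every subbundle $V\subseteq T^*U$ of corank at most $m$:
\begin{enumerate}
\item[(a)] if $\mathfrak A$ is quadratic and $\{\mathfrak A,\mathfrak G\}=0$ on $V$, then $V$ lies in the kernel of the bilinear form of $\mathfrak A-c\,\mathfrak G$, for some function $c$ on $U$;
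\item[(b)] if $\theta$ is linear, $\nu\in C^\infty(U)$ and $\{\theta,\mathfrak G\}=\nu\,\mathfrak G$ on $V$, then $\theta=0$ on $T^*U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Locally $V$ is a graph $\zeta''=\Gamma(z)\zeta'$, for one of finitely many splittings of the momenta, and $\Gamma$ has at most $mN$ entries. Substitute this expression and take the coefficients of the monomials in $\zeta'$. The hypotheses of (a) and (b) then become systems as in Lemma~\ref{count}, with unknowns $(\mathfrak G,\mathfrak A,\Gamma)$ and $(\mathfrak G,\theta,\nu,\Gamma)$. Define linear forms on the fiber of $V$ by
\[
g_\xi=\xi_i\,\frac{\partial\mathfrak G}{\partial\zeta_i}\Big|_V,\qquad
a_\xi=\xi_i\,\frac{\partial\mathfrak A}{\partial\zeta_i}\Big|_V .
\]
The two symbols send a variation of the unknowns to
\[
g_\xi\,\delta\mathfrak A|_V-a_\xi\,\delta\mathfrak G|_V
\qquad\text{and}\qquad
g_\xi\,\delta\theta|_V-\theta(\xi)\,\delta\mathfrak G|_V .
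\]
Note that the quadratic forms vanishing on a fiber of $V$ form a space of dimension at most $mN$. Put $K=(3m+1)N$.

Suppose that $g_\xi$ and $a_\xi$ are linearly independent. An element of the first kernel then satisfies $\delta\mathfrak G|_V=g_\xi\ell$ and $\delta\mathfrak A|_V=a_\xi\ell$ for some linear form $\ell$. So this kernel has dimension at most $N+3mN=K$. Similarly, if $\theta(\xi)\neq0$, then $\delta\theta$ determines $\delta\mathfrak G|_V$ in the second kernel, whose dimension is at most $N+1+2mN\leq K$.

Project the sets $S_l$ of these finitely many systems to the $l$-jets of $\mathfrak G$, and let $T_l$ be the closure of the union of the images. The $l$-jets with value $\frac12|\zeta|^2$ form an affine space of dimension
\[
\frac{N(N+1)}2\left[\binom{l+N}{N}-1\right].
\]
Since $K<N(N+1)/2$, this exceeds $\dim T_l$ for large $l$. Hence the affine space has a rational point outside the closed set $T_l$. Let $\mathfrak G$ be the corresponding polynomial. Choose $Z$ so that, at each of its points, $\mathfrak G$ is positive-definite and its $l$-jet is outside $T_l$.

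By Lemma~\ref{count}, in case (b) we must have $\theta(\xi)=0$ for all $\xi$, as claimed. In case (a), $g_\xi$ and $a_\xi$ must be dependent for all $\xi$, so $a_\xi=c_\xi g_\xi$ whenever $g_\xi\neq0$. If $g_\xi$ and $g_{\xi'}$ are independent, additivity gives $c_\xi=c_{\xi+\xi'}=c_{\xi'}$. The map $\xi\mapsto g_\xi$ has rank at least $N-m\geq2$, so $c_\xi$ does not depend on $\xi$. Thus $a_\xi=c\,g_\xi$ for all $\xi$, which is (a).
\end{proof}

\begin{remark}
For $V=T^*U$, part (a) is the quadratic case of a theorem of Kruglikov and Matveev \cite{km}: a generic metric has no nontrivial integrals polynomial in the momenta. We do not exhibit $\mathfrak G$, but it can be found by a finite search, because membership of a rational jet in $T_l$ is decidable.
\end{remark}

\subsection{The general solution}

From now on we fix $m$, $N$ and $\mathfrak G$ as in Lemma~\ref{rigid}. On $Q=\R\times Z\times\R^m$ we use coordinates $(s,z,y)$ and momenta $(p_s,\zeta,p_y)$. We write $q=(q^0,\dots,q^N)=(s,z)$ and $p=(p_s,\zeta)$, with the conventions
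\[
\mu=0,\dots,N,\qquad i=1,\dots,N,\qquad a=0,\dots,m-1,\qquad b=1,\dots,m-1 .
\]
The kinetic energy and the actuation directions will always be
\begin{equation}\label{sys}
\mathfrak H=\tfrac12p_s^2+\mathfrak G(z,\zeta)+\tfrac12|p_y|^2,\qquad W=\operatorname{span}\{\dd y^a\}.
\end{equation}
The degree of underactuation is $N+1$.

We split the unknown as in Ref.~\cite{gsz}. Completing the square in $p_y$, we can write
\begin{equation}\label{split}
\hat{\mathfrak H}=\mathfrak K(q,y,p)+\mathfrak L(q,y,p_y-\beta),
\end{equation}
where $\mathfrak K$ and $\mathfrak L$ are positive-definite in their last arguments and $\beta=\beta(q,y,p)$ is linear in $p$. Then $\hat W=\{p_y=\beta\}$. The last term of \eqref{split} vanishes to second order on $\hat W$, so \eqref{mc} is equivalent to
\begin{equation}\label{mc2}
\{\mathfrak K+\hat h,H\}=0\quad\text{at }p_y=\beta .
\end{equation}
This step is valid for any kinetic energy. In the case \eqref{sys}, write $\beta^a=B^a_\mu\,\partial\mathfrak H/\partial p_\mu$. Then $\hat W^\sharp$ is spanned by the vector fields
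\[
X_\mu=\frac{\partial}{\partial q^\mu}+B^a_\mu(q,y)\,\frac{\partial}{\partial y^a}.
\]

\begin{theorem}\label{kin}
For the data \eqref{sys}, the kinetic equation holds if and only if there are positive functions $c(q,y)$ and $\lambda(q,y)$ such that
\begin{equation}\label{K}
\mathfrak K=c\left(\tfrac12\lambda\,p_s^2+\mathfrak G\right),\qquad X_\mu c=X_\mu\lambda=0 .
\end{equation}
In that case, for any potential $h$, the potential equation reads
\begin{equation}\label{pot}
X_\mu\hat h=c\,\omega_\lambda\!\left(\frac{\partial}{\partial q^\mu}\right),\qquad
\omega_\lambda:=\lambda\,\frac{\partial h}{\partial s}\,\dd s+\frac{\partial h}{\partial z^i}\,\dd z^i .
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma^a=B^a_i\,\partial\mathfrak G/\partial\zeta_i$ and $\mathcal D=\{\cdot,\mathfrak G\}+\gamma^a\,\partial/\partial y^a$. The derivations $\mathcal D$ and $X_0$ annihilate $\mathfrak G$ and $p_s$. The cubic part of \eqref{mc2} is $(\mathcal D+p_sX_0)\mathfrak K=0$. Write $\mathfrak K=\mathfrak A+p_s\theta+\frac12\kappa\,p_s^2$, with $\mathfrak A$ quadratic and $\theta$ linear in $\zeta$. Separating powers of $p_s$, the kinetic equation becomes
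\begin{equation}\label{four}
\mathcal D\mathfrak A=0,\qquad \mathcal D\theta+X_0\mathfrak A=0,\qquad
\tfrac12\mathcal D\kappa+X_0\theta=0,\qquad X_0\kappa=0 .
\end{equation}

We claim that \eqref{four} forces $\mathfrak A=c\,\mathfrak G$ and $\theta=0$. By continuity, it is enough to prove this on the dense open set where the rank of the forms $\gamma^a$ is locally constant. There, $V=\bigcap_a\ker\gamma^a$ is a subbundle of corank at most $m$, and $\mathcal D=\{\cdot,\mathfrak G\}$ at the points of $V$. So Lemma~\ref{rigid} applies for each fixed $(s,y)$.

By part (a), $V$ lies in the kernel of $\mathfrak A-c\,\mathfrak G$. The function $c$ is smooth, since it equals $\mathfrak A/\mathfrak G$ along any nonvanishing section of $V$. Suppose that $\mathfrak A-c\,\mathfrak G\neq0$. On some open set it has constant rank $j\geq1$, and
\[
\mathfrak A-c\,\mathfrak G=\pm\theta_1^2\pm\dots\pm\theta_j^2
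\]
with smooth, independent linear forms $\theta_1,\dots,\theta_j$ that vanish on $V$. On the subbundle $V'=\{\theta_2=\dots=\theta_j=0\}$, which contains $V$, the first equation of \eqref{four} reads
\[
(\mathcal Dc)\,\mathfrak G\pm2\,\theta_1\,\mathcal D\theta_1=0 .
\]
As $\mathfrak G$ is definite, the linear form $\mathcal Dc$ vanishes on $V'\cap\ker\theta_1$. Hence on $V'$ it is a smooth multiple of $\theta_1$. Since $\theta_1|_{V'}\neq0$, we can cancel this factor and obtain $\mathcal D\theta_1=\nu\,\mathfrak G$ on $V'$, with $\nu$ smooth. In particular $\{\theta_1,\mathfrak G\}=\nu\,\mathfrak G$ on $V$. Part (b) gives $\theta_1=0$, a contradiction. So $\mathfrak A=c\,\mathfrak G$.

The second equation of \eqref{four} now gives $\{\theta,\mathfrak G\}=-(X_0c)\,\mathfrak G$ on $V$, and $\theta=0$ by part (b) again. This proves the claim.

For $\mathfrak A=c\,\mathfrak G$ and $\theta=0$, the equations \eqref{four} say that $\mathcal D$ and $X_0$ annihilate $c$ and $\kappa$. On functions of $(q,y)$ we have $\mathcal D=(\partial\mathfrak G/\partial\zeta_i)X_i$, so this is \eqref{K} with $\lambda=\kappa/c$. Finally, the linear part of \eqref{mc2} is
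\[
\frac{\partial\mathfrak H}{\partial p_\mu}\,X_\mu\hat h=\frac{\partial\mathfrak K}{\partial p_\mu}\,\frac{\partial h}{\partial q^\mu},
\]
which is \eqref{pot}.
\end{proof}

\section{Building a linear system into the potential equation}\label{s3}

We now choose $h$ so that positivity forces $\lambda(0)\neq1$. We shall see that the potential equation then reduces to a Pfaffian equation on $\R^N$, and that this equation can encode any linear system.

\subsection{A family of potentials}

Put $\tau=z^1$. Let $F$ and $h_1,\dots,h_{m-1}$ be functions of $z$ with
\begin{equation}\label{hyp}
F=O(|z|^2),\qquad h_b(0)=\frac{\partial h_b}{\partial\tau}(0)=0 .
\end{equation}
Let $J$ be the tridiagonal $N\times N$ matrix with $3$ on the diagonal and $-1$ next to it. Note that $z\cdot Jz\geq|z|^2$. Our potential is
\begin{equation}\label{h}
h=-\tfrac32s^2+\tfrac12\,z\cdot Jz+s\,F(z)+y^0(s-\tau)+y^b\,h_b(z).
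\end{equation}

\begin{lemma}\label{ctrl}
The origin is an equilibrium of the system \eqref{sys}, \eqref{h}, and the linearization there is controllable.
\end{lemma}

\begin{proof}
Clearly $\dd h(0)=0$. The mass matrix at the origin is the identity. By the Hautus test, we must check that the Hessian of $h$ at $0$ has no eigenvector of the form $(s,z,0)$. Such a vector, with eigenvalue $\varepsilon$, satisfies $-3s=\varepsilon s$, $Jz=\varepsilon z$ and $s=z^1$. Since $J$ is positive-definite, $s=0$ or $z=0$. In both cases $s=z^1=0$, and the rows of $Jz=\varepsilon z$ give successively $z^2=\dots=z^N=0$.
\end{proof}

For a \emph{constant} $\lambda$, a direct calculation gives
\begin{equation}\label{om}
\omega_\lambda=\dd\phi_\lambda+(\lambda-1)\,F\,\dd s+y^0\,\dd(\lambda s-\tau)+y^b\,\dd h_b ,
\end{equation}
where
\[
\phi_\lambda=-\tfrac32\lambda s^2+\tfrac12\,z\cdot Jz+s\,F .
\]
This leads us to the equation
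\begin{equation}\label{pf}
\dd\psi=F\,\dd\tau+Y^b\,\dd h_b ,
\end{equation}
whose unknowns $\psi$ and $Y^b$ are functions of $z$.

\subsection{A necessary and sufficient condition}

\begin{proposition}\label{suff}
If \eqref{pf} has a solution, then the system \eqref{sys}, \eqref{h} has an integrable positive solution. The latter is analytic if $F$, $h_b$, $\psi$ and $Y^b$ are.
\end{proposition}

\begin{proof}
Subtracting $Y^b(0)h_b$ from $\psi$, we may assume that $Y^b(0)=0$. Put $h_0=4s-\tau$ and $Y^0=-F$. Then \eqref{pf} gives $4F\,\dd s=\dd\psi-Y^a\dd h_a$. For a constant $\varpi$, define
\[
\phi=\phi_4+\tfrac34\psi+\frac\varpi2\sum_ah_a^2,\qquad
\eta^a=y^a-\tfrac34Y^a-\varpi\,h_a .
\]
With this notation, \eqref{om} becomes $\omega_4=\dd\phi+\eta^a\,\dd h_a$. The functions $(q,\eta)$ form a chart centered at the origin. For another constant $\varpi'$, set
\begin{equation}\label{sol}
\hat{\mathfrak H}=2p_s^2+\mathfrak G+\frac12\sum_a\{\eta^a,\mathfrak H\}^2,\qquad
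\hat h=\phi+\eta^ah_a+\frac{\varpi'}2\,|\eta|^2 .
\end{equation}
The first formula has the form \eqref{split}, and the fields $X_\mu$ are the coordinate fields $\partial/\partial q^\mu$ of the new chart. Hence $\hat W^\sharp$ is integrable, and \eqref{K} and \eqref{pot} hold with $c=1$ and $\lambda=4$.

It remains to choose the constants. Recall Finsler's lemma: a quadratic form that is positive-definite on the common kernel of some linear forms becomes positive-definite when a large multiple of the sum of their squares is added. By \eqref{hyp} and \eqref{pf}, the origin is a critical point of $\psi$, with Hessian $\dd Y^b\otimes\dd h_b$. So, on the common kernel of the forms $\dd h_a(0)$, where $s=\tau/4$, the Hessian of $\phi$ is
\[
-\tfrac34\tau^2+z\cdot Jz\geq\tfrac14|z|^2 .
\]
Thus $\phi$ has a nondegenerate minimum at $0$ for large $\varpi$. The same is then true of $\hat h$ for large $\varpi'$.
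\end{proof}

For the converse we must allow $\hat W^\sharp$ to be non-integrable and $\lambda$ to be non-constant. The next lemma is an elementary substitute for Sussmann's orbit theorem \cite{sus}, and it also works for formal series.

\begin{lemma}\label{orbit}
Given a function $\lambda$, there is a submanifold $O$ through the origin on which $\lambda$ is constant, and to which every vector field $X$ with $X\lambda=0$ is tangent. This holds for smooth germs, for analytic germs, and in every closed class.
\end{lemma}

\begin{proof}
Among the centered charts $(t,x)$ of the given category in which $\lambda$ depends only on $x$, take one with the largest number of variables $t$. Put $O=\{x=0\}$. Let $X\lambda=0$, and let $X'(t,x)$ be the $x$-component of $X$. Suppose that $X'(t,0)$ is not identically zero. Then some $X'(t_0,\cdot)$, or in the formal case some derivative $\partial_t^\alpha X'(0,\cdot)$, is a vector field in the variables $x$ that annihilates $\lambda$ and does not vanish at $0$. Straightening it by means of its flow gives a chart with one more variable $t$, which is impossible.
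\end{proof}

\begin{proposition}\label{nec}
If the system \eqref{sys}, \eqref{h} has a smooth positive solution $\hat H$, then \eqref{pf} has a smooth solution. If $h$ and $\hat H$ are analytic, \eqref{pf} has an analytic solution. If their Taylor series lie in a closed class, \eqref{pf} has a formal solution in that class.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{kin}. The functions $c$, $\lambda$ and $B^a_\mu$ are rational expressions in the coefficients of $\hat{\mathfrak H}$ and $\mathfrak G$, with denominators that do not vanish at $0$. From here on we only use Lemma~\ref{orbit} and operations allowed in a closed class. So the same argument proves the three statements, after passing to Taylor series for the last one.

Replace $\hat h$ by $(\hat h-\hat h(0))/c$. The new function still has a nondegenerate minimum at $0$. Since $X_\mu c=0$, it satisfies
\[
X_\mu\hat h=\omega_\lambda(\partial/\partial q^\mu).
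\]
Let $O$ be given by Lemma~\ref{orbit}, and let $\lambda>0$ now denote the constant value on $O$. The fields $X_\mu$ are tangent to $O$, so the functions $q^\mu$ can be completed to a centered chart $(q,\rho)$ of $O$.

The Hessian of $\hat h|_O$ at $0$ is positive-definite. By the implicit function theorem, the equations $\partial(\hat h|_O)/\partial\rho=0$ define a graph $y=y(q)$ inside $O$, with $y(0)=0$. (If there are no variables $\rho$, this graph is $O$ itself.) The function $\phi(q)=\hat h(q,y(q))$ has a nondegenerate minimum at $0$. Along the graph, the tangent lift of $\partial/\partial q^\mu$ differs from $X_\mu$ by a combination of the vectors $\partial/\partial\rho$, and these annihilate $\hat h$ there. Therefore
\[
\dd\phi=\omega_\lambda\big|_{y=y(q)} .
\]

Restrict this identity to the hyperplane $s=\tau/\lambda$, parametrized by $z$. By \eqref{om}, the function $\chi(z)=(\phi-\phi_\lambda)(\tau/\lambda,z)$ satisfies
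\begin{equation}\label{chi}
\dd\chi=\frac{\lambda-1}{\lambda}\,F\,\dd\tau+y^b(\tau/\lambda,z)\,\dd h_b .
\end{equation}
From \eqref{hyp} and $y(0)=0$ we get $\partial\chi/\partial\tau=O(|z|^2)$. So $\phi$ and $\phi_\lambda$ have the same second derivative at $0$ along the line $s=\tau/\lambda$, $z^2=\dots=z^N=0$. For $\phi$ this derivative is positive, and for $\phi_\lambda$ it equals $3(\lambda-1)/\lambda$. Hence $\lambda>1$, and dividing \eqref{chi} by $(\lambda-1)/\lambda$ gives a solution of \eqref{pf}.
\end{proof}

\subsection{The encoding procedure}

Consider a linear system
\begin{equation}\label{lin}
Lu:=A^0(x)\,u+\sum_{j=1}^dA^j(x)\,\frac{\partial u}{\partial x^j}=f(x),\qquad x\in\R^d,\quad u,f\in\R^k .
\end{equation}
No rank condition is imposed on the $k\times k$ matrices $A^j$. Every finite linear system of PDEs takes this form after introducing derivatives as new unknowns, and adding trivial equations or unused unknowns.

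Let $m=4k(d+1)+1$ and $N\geq6m+2$. We construct the potential as follows.
\begin{enumerate}
\item Name the first $2+d+3k$ coordinates of $z$ as $(\tau,t,x,v,w,w')$, with $t\in\R$, $x\in\R^d$ and $v,w,w'\in\R^k$.
\item Let $\epsilon$ run over the $k(d+1)$ affine maps $x\mapsto e_l$ and $x\mapsto x^je_l$, where $e_1,\dots,e_k$ is the standard basis of $\R^k$.
\item Take as $h_1,\dots,h_{m-1}$ the functions
\begin{equation}\label{hb}
w\cdot\epsilon,\qquad w'\cdot\epsilon,\qquad
v\cdot\epsilon+\tau\,w\cdot L\epsilon,\qquad
t\,v\cdot\epsilon+\tau\,w'\cdot L\epsilon .
\end{equation}
\item Take $F=(t^2w-2t\,w')\cdot f(x)$, and define $h$ by \eqref{h}.
\end{enumerate}
The conditions \eqref{hyp} clearly hold.

\begin{proposition}\label{code}
If $u$ solves \eqref{lin}, then $\psi=t^2\,v\cdot u$ solves \eqref{pf} for suitable $Y^b$. Conversely, if $(\psi,Y^b)$ solves \eqref{pf}, then
\[
u(x)=\frac12\,\frac{\partial^3\psi}{\partial t^2\,\partial v},
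\]
evaluated where all coordinates other than $x$ vanish, solves \eqref{lin}. Both statements hold for smooth germs, analytic germs and formal series.
\end{proposition}

\begin{proof}
Write $\equiv$ for congruence modulo the module generated by the forms $\dd h_b$. The first two families in \eqref{hb} show that $\dd w_l$, $w_l\,\dd x^j$, $\dd w_l'$ and $w'_l\,\dd x^j$ are all $\equiv0$. The last two families then give
\begin{equation}\label{cong}
\dd(v\cdot u)\equiv-(w\cdot Lu)\,\dd\tau,\qquad
\dd(t\,v\cdot u)\equiv-(w'\cdot Lu)\,\dd\tau
\end{equation}
when $u$ is one of the maps $\epsilon$.

For an arbitrary $u(x)$ there are functions $c_\epsilon(x)$ with $u=\sum c_\epsilon\,\epsilon$ and $\partial_ju=\sum c_\epsilon\,\partial_j\epsilon$. Namely, take $\partial_ju_l$ for $\epsilon=x^je_l$, and $u_l-x^j\partial_ju_l$ for $\epsilon=e_l$. Each term of \eqref{cong} is pointwise linear in $(u,\partial u)$, so \eqref{cong} holds for every $u$. Consequently
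\[
\dd(t^2\,v\cdot u)=2t\,\dd(t\,v\cdot u)-t^2\,\dd(v\cdot u)\equiv\big((t^2w-2t\,w')\cdot Lu\big)\,\dd\tau .
\]
This proves the first statement.

For the converse, let $U$, $C$ and $C'$ be the gradients of $\psi$ with respect to $v$, $w$ and $w'$, restricted to $\Sigma=\{v=w=w'=0\}$. Define $(U_b,C_b,C_b')$ in the same way from $h_b$. These triples are
\[
(0,\epsilon,0),\qquad(0,0,\epsilon),\qquad(\epsilon,\tau L\epsilon,0),\qquad(t\epsilon,0,\tau L\epsilon),
\]
and each of them satisfies
\begin{equation}\label{hom}
\partial_tC_b=\partial_tC_b'=0,\qquad LU_b-\partial_\tau C_b-t\,\partial_\tau C_b'=0 .
\end{equation}

The $\dd v$-components of \eqref{pf} give $U=Y^bU_b$. Let $\partial$ be the derivative with respect to one of $x^j$, $t$ or $\tau$. Then $\partial\psi=F\,\partial\tau+Y^b\,\partial h_b$, and $\partial h_b$ vanishes on $\Sigma$. Differentiating with respect to $v$, $w$ and $w'$ at the points of $\Sigma$, we find
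\[
\partial U=Y^b\,\partial U_b,\qquad
\partial C=t^2f\,\partial\tau+Y^b\,\partial C_b,\qquad
\partial C'=-2tf\,\partial\tau+Y^b\,\partial C_b' .
\]
Together with \eqref{hom}, this gives
\[
\partial_tC=\partial_tC'=0,\qquad LU-\partial_\tau C-t\,\partial_\tau C'=t^2f .
\]
Applying $\frac12\partial_t^2$ to the last equation, we obtain $L\big(\frac12\partial_t^2U\big)=f$.
\end{proof}

Lemma~\ref{ctrl} and Propositions~\ref{suff}, \ref{nec} and~\ref{code} together prove our main result.

\begin{theorem}\label{univ}
Fix $d,k\geq1$, put $m=4k(d+1)+1$, and fix any degree of underactuation $N+1\geq6m+3$. Let $\mathfrak H$ and $W$ be given by \eqref{sys}. To each system \eqref{lin} with smooth coefficients, the procedure above assigns a potential $h$ that depends affinely on $(L,f)$. The system $(\mathfrak H,h,W)$ is linearly controllable at the origin, and it is rational if $A^j$ and $f$ are polynomials with rational coefficients. The following statements about germs at the origin are equivalent:
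\begin{enumerate}
\item[(i)] $Lu=f$ has a smooth solution;
\item[(ii)] the matching conditions have a smooth positive solution;
\item[(iii)] the matching conditions have a smooth, integrable, positive solution.
\end{enumerate}
If $L$ and $f$ are analytic, the same equivalence holds for analytic solutions. If the Taylor series of $A^j$, of $f$ and of some smooth positive solution lie in a closed class, then $Lu=f$ has a formal solution in that class.
\end{theorem}

\section{Limits to solving the matching conditions}\label{s4}

We now apply the construction to particular equations. We need the following results from computability theory.
\begin{itemize}
\item Every recursively enumerable subset of $\mathbb N^e$ has the form
\[
\{\mathbf j:\ P(\mathbf j,\mathbf k)=0\text{ for some }\mathbf k\in\mathbb N^\nu\},
\]
with $P$ a polynomial with integer coefficients. This is the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{mat}.
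\item There are disjoint recursively enumerable sets $\mathcal A_0,\mathcal A_1\subseteq\mathbb N$ such that no decidable set contains one of them and avoids the other \cite{rog}.
\item A set is $\Sigma^0_2$ if it has the form $\{\alpha:\exists i\,\forall l\ \mathsf R(\alpha,i,l)\}$ with $\mathsf R$ decidable. There are $\Sigma_2^0$-complete sets. Neither such a set nor its complement is recursively enumerable \cite{rog}.
\end{itemize}
Following Ref.~\cite{dl}, we turn a polynomial into a differential operator. For $x=(x_0,\dots,x_\nu)$, put
\[
\vartheta_i=x_i\,\frac{\partial}{\partial x_i}\ \ \text{(no sum)},\qquad \Pi=(1-x_1)\cdots(1-x_\nu).
\]
Denote by $u_{j\mathbf k}$ the coefficient of $x_0^jx_1^{k_1}\cdots x_\nu^{k_\nu}$ in a series $u$. The operator $P(\vartheta)$ multiplies $u_{j\mathbf k}$ by $P(j,\mathbf k)$. If $g=\sum_jg_jx_0^j$, then $(g/\Pi)_{j\mathbf k}=g_j$ for every $\mathbf k$. The summation convention is not used in this section.

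\subsection{Positive solutions, but no explicit one}\label{s41}

\begin{theorem}\label{nonc}
There is an $m$ such that, for every degree of underactuation at least $6m+3$, some linearly controllable rational system with $m$ actuators has both of the following properties.
\begin{enumerate}
\item[(i)] It has an analytic, integrable, positive solution.
\item[(ii)] The Taylor series of a smooth positive solution is never computable and never symbolic. In particular, it is never given by quadratures.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_0$ and $P_1$ represent the sets $\mathcal A_0$ and $\mathcal A_1$, with the same $\nu$. Consider the following system for $(g,u,\tilde u)$:
\[
\frac{\partial g}{\partial x_i}=0\ \ (i\geq1),\qquad
\Pi\,P_0(\vartheta)u=g,\qquad
(1-x_0)\big(\Pi\,P_1(\vartheta)\tilde u+g\big)=1 .
\]
For power series, it says that $g=\sum_j g_jx_0^j$ and
\[
P_0(j,\mathbf k)\,u_{j\mathbf k}=g_j,\qquad P_1(j,\mathbf k)\,\tilde u_{j\mathbf k}=1-g_j
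\qquad\text{for all }j,\mathbf k .
\]
Take $g_j=1$ for $j\in\mathcal A_1$, and $g_j=0$ otherwise. Whenever a right-hand side is nonzero, the corresponding factor on the left is a nonzero integer. So there is a solution with all coefficients in $[-1,1]$, and it converges.

On the other hand, every formal solution has $g_j=0$ on $\mathcal A_0$ and $g_j=1$ on $\mathcal A_1$. If $g$ were computable, we could separate these sets by computing a rational number within $1/3$ of $g_j$ and comparing it with $1/2$.

Suppose that $g$ is symbolic, with constants $c_1,\dots,c_l$. The rational polynomials that vanish at $(c_1,\dots,c_l)$ form a finitely generated ideal, and membership in such an ideal is decidable \cite{clo}. Then $\{j:g_j=0\}$ is decidable, and again it separates $\mathcal A_0$ from $\mathcal A_1$.

Hence no formal solution is computable or symbolic. It remains to write the system in the form \eqref{lin} and apply Theorem~\ref{univ}.
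\end{proof}

\begin{remark}
The solution in (i) belongs to the class studied in Ref.~\cite{gsz}. The procedure of that paper succeeds in the chart $(q,\eta)$ of Proposition~\ref{suff}, with the polynomial solution $\mathfrak K=2p_s^2+\mathfrak G$ of the kinetic equation. The obstacle is therefore its first step, the choice of a chart. If a computable (or symbolic) chart and kinetic solution passed the integrability and positivity tests of Ref.~\cite{gsz}, the quadratures given there would contradict (ii).
\end{remark}

\subsection{The complexity of the existence problem}\label{s42}

\begin{theorem}\label{sigma}
\begin{enumerate}
\item[(i)] The set of rational systems that have an analytic positive solution is $\Sigma^0_2$.
\item[(ii)] For every $\Sigma^0_2$ set $\mathcal A\subseteq\mathbb N$ there is a family of linearly controllable rational systems
\[
(\mathfrak H,\ h'+\alpha\,h'',\ W),\qquad\alpha\in\mathbb N,
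\]
with an analytic, integrable, positive solution when $\alpha\in\mathcal A$, and with no smooth positive solution when $\alpha\notin\mathcal A$.
\end{enumerate}
In particular, the set in (i) is $\Sigma_2^0$-complete. In both the smooth and the analytic category, no algorithm lists the rational systems that have a positive solution, and none lists those that do not.
\end{theorem}

\begin{proof}
(i) Equation \eqref{mc2} is a first-order polynomial system with rational coefficients. Its unknowns are $\hat h$ and the coefficients of $\mathfrak K$ and $\beta$. For integers $M\geq1$ and $l\geq2$, consider the statement that these unknowns have an $l$-jet at $0$ such that:
\begin{itemize}
\item the equations hold up to order $l-1$;
\item all Taylor coefficients of order $j\leq l$ are bounded by $M^{j+1}$;
\item $\dd\hat h(0)=0$, and the eigenvalues at $0$ of $\mathfrak K$ and of the Hessian of $\hat h$ are at least $1/M$.
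\end{itemize}
This statement is decidable by Tarski's theorem. If an analytic positive solution exists, it holds for some $M$ and all $l$. Conversely, if it holds for some $M$ and all $l$, a diagonal subsequence of the jets converges coefficientwise to a formal solution. The bounds make this solution convergent and positive.

(ii) Let $\mathcal A=\{\alpha:\exists i\,\forall l\ \mathsf R(\alpha,i,l)\}$. The set
\[
\mathcal B=\{(\alpha,j):\ \text{for each }i\leq j\text{ there is an }l\text{ for which }\mathsf R(\alpha,i,l)\text{ fails}\}
\]
is recursively enumerable. Let $P(\alpha,j,\mathbf k)$ represent it. Consider the following system for holomorphic germs $g,u$ on $\mathbb C^{\nu+1}$:
\begin{equation}\label{hol}
\frac{\partial g}{\partial x_i}=0\ \ (i\geq1),\qquad
\Pi\,P(\alpha,\vartheta)\,u=g-\vartheta_0(x_0g)-1 .
\end{equation}
With $g_{-1}=0$, it says that
\[
P(\alpha,j,\mathbf k)\,u_{j\mathbf k}=g_j-j\,g_{j-1}-\delta_{j0}\qquad\text{for all }j,\mathbf k .
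\]
If $\alpha\notin\mathcal A$, then $(\alpha,j)\in\mathcal B$ for all $j$. This forces $g_j=j!$, and $g$ diverges.

If $\alpha\in\mathcal A$, choose $j_*$ with $(\alpha,j_*)\notin\mathcal B$ and take $g=\sum_{j<j_*}j!\,x_0^j$. The right-hand side then vanishes for $j\neq j_*$ and equals $-j_*!$ for $j=j_*$. Put $u_{j_*\mathbf k}=-j_*!/P(\alpha,j_*,\mathbf k)$, and let the other coefficients of $u$ be zero. They are bounded, so $u$ converges.

Now introduce as new unknowns the derivatives of $u$ and their products with powers of $\alpha$. This turns \eqref{hol} into a first-order system of fixed size whose coefficients are affine in $\alpha$. Separate real and imaginary parts, and add the Cauchy--Riemann equations for all the unknowns. The result is a system of the form \eqref{lin} whose smooth solutions correspond to the holomorphic solutions of \eqref{hol}. Theorem~\ref{univ} gives (ii).

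The last assertions follow by taking $\mathcal A$ to be $\Sigma^0_2$-complete.
\end{proof}

\subsection{Two examples}

We finish with two systems whose potentials are short enough to be written down.

\medskip

\emph{Formal solutions without smooth ones.} Take $m=2$ and $N=14$. Write $(z^1,z^2)=(\tau,x)=(r\cos\varphi,r\sin\varphi)$, and use in \eqref{h} the functions
\[
h_1=r^2,\qquad F=x\,e^{-1/r^2}.
\]
The integral of $F\,\dd\tau+Y^1\dd h_1$ over a circle $r=\text{const}$ is $-\pi r^2e^{-1/r^2}\neq0$. So \eqref{pf} has no solution near the origin. By Proposition~\ref{nec}, there is no smooth positive solution.

Nevertheless, \eqref{pf} has a formal solution at every point. Where $r=0$, take $\psi=Y^1=0$. At a point with polar coordinates $(\bar r,\bar\varphi)$ and $\bar r>0$, take the Taylor series of
\[
\psi=-r^2e^{-1/r^2}\int_{\bar\varphi}^{\varphi}\sin^2\varphi'\,\dd\varphi',\qquad
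Y^1=\frac{\partial_r\psi-F\cos\varphi}{2r}.
\]
Each Taylor coefficient is $e^{-1/\bar r^2}$ times a polynomial in $\bar r^{\pm1}$, $\cos\bar\varphi$ and $\sin\bar\varphi$, so it extends smoothly by zero to $\bar r=0$. The verification that \eqref{sol} solves the matching conditions uses only \eqref{pf}, and it is valid for formal series at any point. With fixed large constants $\varpi$ and $\varpi'$, we obtain a smooth family of formal solutions of the matching conditions, and the one at the origin is positive.

\medskip

\emph{Smooth solutions without analytic ones.} Take $d=k=1$, $m=9$ and $N=56$, and consider the following form of Euler's classical equation:
\[
x^3u'+2(1+x^2)\,u=2 .
\]
The encoding procedure gives a potential of degree six:
\begin{align*}
h={}&-\tfrac32s^2+\tfrac12\,z\cdot Jz+2s\,(t^2w-2t\,w')+y^0(s-\tau)\\
&+(y^1+xy^2)\,w+(y^3+xy^4)\,w'+(y^5+xy^6)\,v+(y^7+xy^8)\,t\,v\\
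&+\tau\,(2+2x^2)\,(y^5w+y^7w')+\tau\,(2x+3x^3)\,(y^6w+y^8w').
\end{align*}
Here the superscripts on $y$ are indices. An integration by parts shows that the smooth function
\[
u(x)=\int_0^\infty\frac{e^{-\xi}}{1+x^2\xi}\,\dd\xi
\]
solves the equation. On the other hand, a formal solution $\sum u_jx^j$ satisfies $u_0=1$ and $u_j=-\frac j2u_{j-2}$ for $j\geq2$. Hence $u_{2j}=(-1)^jj!$, and there is no analytic solution. Theorem~\ref{univ} transfers both facts to the matching conditions.

\medskip

We have proved the following result.

\begin{theorem}\label{sep}
\begin{enumerate}
\item[(i)] There is a smooth, linearly controllable system with $17$ degrees of freedom and $2$ actuators that has no smooth positive solution, although its matching conditions have a formal solution at every point near the equilibrium. These formal solutions depend smoothly on the point, and the one at the equilibrium is positive.
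\item[(ii)] There is a linearly controllable rational system with $66$ degrees of freedom and $9$ actuators that has a smooth, integrable, positive solution but no analytic positive solution.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{ak} D.~Auckly and L.~Kapitanski, On the $\lambda$-equations for matching control laws, \emph{SIAM J. Control Optim.} 41 (2002); arXiv:math/0108070.

\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{chang} D.~E.~Chang, On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems, \emph{Regul. Chaotic Dyn.} 19 (2014), 556--575.

\bibitem{clo} D.~Cox, J.~Little and D.~O'Shea, \emph{Ideals, Varieties, and Algorithms}, Springer, 1992.

\bibitem{dl} J.~Denef and L.~Lipshitz, Power series solutions of algebraic differential equations, \emph{Math. Ann.} 267 (1984), 213--238.

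\bibitem{glm} B.~Gharesifard, A.~D.~Lewis and A.-R.~Mansouri, A geometric framework for stabilization by energy shaping: sufficient conditions for existence of solutions, \emph{Commun. Inf. Syst.} 8 (2008).

\bibitem{lyap} S.~Grillo, L.~Salomone and M.~Zuccalli, On the relationship between the energy shaping and the Lyapunov constraint based methods, arXiv:1601.03975.

\bibitem{gsz} S.~Grillo, L.~Salomone and M.~Zuccalli, Explicit solutions of the kinetic and potential matching conditions of the energy shaping method, arXiv:1810.00620.

\bibitem{korda} M.~Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

\bibitem{km} B.~Kruglikov and V.~S.~Matveev, The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta, \emph{Nonlinearity} 29 (2016); arXiv:1510.01493.

\bibitem{lewis} A.~D.~Lewis, Potential energy shaping after kinetic energy shaping, \emph{Proc. 45th IEEE Conference on Decision and Control}, 2006.

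\bibitem{mat} Yu.~V.~Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{ncl} W.~M.~Ng, D.~E.~Chang and G.~Labahn, Energy shaping for systems with two degrees of underactuation and more than three degrees of freedom, \emph{SIAM J. Control Optim.} 51 (2013).

\bibitem{par} S.~V.~Paramonov, On some algorithmically undecidable problems connected with partial differential equations, lecture slides, 2016.

\bibitem{rog} H.~Rogers, \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{sus} H.~J.~Sussmann, Orbits of families of vector fields and integrability of distributions, \emph{Trans. Amer. Math. Soc.} 180 (1973), 171--188.

\end{thebibliography}

\end{document}
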